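# LIPSCHITZ CONSTANTS OF LINEAR PROGRAMS AND THE OPTIMAL REGRET OF ONLINE PACKING WITH FINITELY MANY TYPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz continuity of solutions of linear programs implies bounded regret for online packing with finitely many request types and independent arrivals of known distribution. We determine how the best bound, over all horizons, capacities and rewards in $[0,1]$, depends on the constraint matrix. For every nonnegative matrix it equals an explicit condition number, up to an additive unit and factors that depend only on the dimensions and the arrival probabilities. This number is at most the Mangasarian–Shiau Lipschitz constant and can be arbitrarily smaller. The two agree up to the largest column sum if the matrix contains the unit columns. For $m\times 2m$ zero-one matrices and uniform arrivals, the worst optimal regret is $m^{(1/2+o(1))m}$, and it can be exponential with at most three ones per column. For entries in $[0,1]$ and capacity rates drawn from a cube in the interior of the orthant, the average regret is at most logarithmic in the condition number.

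**Key words.** linear programming, Lipschitz continuity, condition number, online packing, network revenue management, regret

**AMS subject classifications.** 90C05, 90C31, 90C40, 68W27

## 1. Introduction

This paper identifies the property of a matrix that fixes the cost of solving a packing linear program while its right-hand side is still being revealed. Let $A$ be a nonnegative $m\times n$ matrix with $n\ge2$, let $b\ge0$ and $r\in[0,1]^n$, and put

$$V(b,u):=\max\{rx \mid Ax\le b,\ 0\le x\le u\}. \tag{1.1}$$

One request arrives in each of $T$ periods. Types are independent, and type $j$ has a known probability $p_j>0$. A policy must accept or reject each request on arrival. Accepting type $j$ earns $r_j$ and uses the $j$th column of $A$ out of the capacity $b$, which may not be exceeded.

Let $Z$ count the requests of each type. The *regret* of a policy is $\mathbf E\,V(b,Z)$ minus its expected reward. We write $R_T(A,b,r,p)$ for the least regret of any policy, and $R(A,p)$ for the supremum of this quantity over $T$, $b$ and $r$. We exhibit a number $\rho(A)$, read from the simplex tableaux of $A$, such that

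$$c_1\,\rho(A)\ \le\ 1+R(A,p)\ \le\ c_2\,\rho(A), \tag{1.2}$$

where $c_1,c_2>0$ depend only on $m$, $n$ and $p$. For integer matrices, $c_2/c_1$ can also be bounded by a polynomial in the encoding length of $A$ and $1/\min_jp_j$.

Bounded regret was proved under nondegeneracy by Jasin and Kumar [8], for the multisecretary problem by Arlotto and Gurvich [2], and in general by Bumpensanti and Wang [4] and Vera and Banerjee [15]. The analysis in [15], like later work such as [9], rests on the theorem of Mangasarian and Shiau [11, Thm. 2.4]. That theorem says that solutions of (1.1) are Lipschitz continuous in the right-hand side, with a constant depending on the matrix alone. Related sensitivity bounds appear in [5], [10].

The regret bound of [15] grows with the square of the Lipschitz constant, which can be exponential in $m$. The lower bounds of [2] concern small arrival probabilities. We know of no earlier result showing, matrix by matrix, how much of the dependence on $A$ is unavoidable. Inequality (1.2) does this, and so gives a converse to this use of the Mangasarian–Shiau theorem.

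The results are arranged as follows. Section 2 defines $\rho(A)$ and compares it with the Lipschitz constant. Its main result, Theorem 2.4, bounds the cost of a decision based on the wrong right-hand side, including perturbations too large for the Lipschitz estimate to help. Theorem 3.1 deduces the upper bound in (1.2) for a policy that solves one linear program per period. In particular, regret is at most linear in the Lipschitz constant. Theorem 3.2 proves the lower bound for every matrix and every policy. Corollary 3.4 shows that the Lipschitz constant itself gives the right order when $A$ contains the unit columns and has bounded column sums. Corollary 3.5 and Example 3.6 treat zero-one matrices. With only three resources per request, regret close to $\sqrt T/m$ can persist up to horizons exponential in $m$. Theorem 4.1 shows that, for entries in $[0,1]$, averaging over capacities reduces the dependence on $\rho(A)$ to a logarithm.

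We use the following notation. $A_j$ is the $j$th *column* of $A$, $A_J$ consists of the columns in $J$, and $A_{IJ}$ is the submatrix with rows $I$ and columns $J$. Transposes of vectors are omitted in products such as $rx$ and $wA_j$. The operations $|w|$ and $w_+$ act componentwise. The vector of ones is $e$, and $e_j$ is the $j$th unit vector. We write $v\sqsubseteq z$ if each $v_k$ lies between $0$ and $z_k$. We put $p_*:=\min_jp_j$. Logarithms are natural, and the maximum of an empty set is $0$.

## 2. Linear programs

A *pivot* of $A$ is a quadruple $\pi=(I,B,i,j)$ in which $A_{IB}$ is square and nonsingular, $j\in B$, and $i$ is a column index outside $B$. Let $w$ be the row of $A_{IB}^{-1}$ corresponding to $j$, extended by zeros outside $I$. Thus $wA_j=1$ and $wA_k=0$ for $k\in B\setminus\{j\}$. Define

$$g(\pi):=|wA_i|,\qquad N(\pi):=\max_{k\in B\cup\{i\}}|w|A_k . \tag{2.1}$$

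Here $g(\pi)$ is the rate at which the basic variable $x_j$ responds to a change in $x_i$. The number $N(\pi)$ measures the same tableau row computed without cancellation, in the manner of Skeel [14]. Note that $N(\pi)\ge\max\{1,g(\pi)\}$. Put

$$\kappa(A):=\max\Big\{1,\ \max_\pi g(\pi)\Big\},\qquad \rho(A):=\max\Big\{1,\ \max_\pi \frac{g(\pi)^2}{N(\pi)}\Big\}. \tag{2.2}$$

Both numbers are unchanged by positive scaling of the rows. The first is a version of the circuit imbalance [6], restricted to the structural variables. The second is our condition number.

We first record how pivots arise from differences of dual solutions. Cook et al. [5] use decompositions of this kind for primal solutions.

**LEMMA 2.1 (Conformal decomposition).** *Let $J$ be a set of columns and let $d\in R^m$. Then $d$ is a sum of at most $m$ vectors $w$, each with the following properties.*

(i) $(w,wA_J)\sqsubseteq(d,dA_J)$.

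(ii) *Let $I$ be the support of $w$. If $j\in J$ and $wA_j\ne0$, there is a set $B\subset J$ containing $j$ such that $A_{IB}$ is nonsingular and $wA_k=0$ for $k\in B\setminus\{j\}$.*

*Proof.* Every vector of an $m$-dimensional subspace is a sum of at most $m$ support-minimal nonzero vectors of that subspace which agree with it in sign [13]. Apply this to $\{(w,wA_J)\mid w\in R^m\}$ to obtain (i).

For one summand $w$, let $K:=\{k\in J\mid wA_k=0\}$. By minimality, every $w'$ supported in $I$ with $w'A_K=0$ is a multiple of $w$. Hence $A_{IK}$ has rank $|I|-1$. Take $|I|-1$ independent columns of $A_{IK}$ and add column $j$, which is outside their span because $wA_j\ne0$. □

Let $\nu(A)$ be the Lipschitz constant [11, (2.20)] of the program (1.1), with the 1-norm on right-hand sides and the $\infty$-norm on solutions. Explicitly, let $\tilde A$ have as rows the rows of $A$ and the vectors $\pm e_k$. Then $\nu(A)$ is the supremum of $\|v\|_\infty$ over all $v$ with $\|v\tilde A\|_1=1$ whose support indexes independent rows of $\tilde A$.

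**PROPOSITION 2.2 (Comparison with the Lipschitz constant).** *We have $\rho(A)\le\kappa(A)\le\nu(A)$. If every unit vector of $R^m$ is a column of $A$ and all column sums are at most $D$, then $\kappa(A)=\nu(A)$ and $\rho(A)\ge\nu(A)/D$.*

*Proof.* The first inequality follows from $g\le N$. Independent rows of $\tilde A$ extend to a basis of $R^n$. So $\nu(A)$ is the largest absolute entry in the inverse of a nonsingular $n\times n$ submatrix of $\tilde A$.

Such a submatrix consists of rows $I$ of $A$ and signed unit vectors indexed outside a set $B$. Up to sign, the nonzero entries of its inverse are ones, entries of $A_{IB}^{-1}$, and entries of $A_{IB}^{-1}A_{Ii}$ for $i\notin B$. Hence $\nu(A)$ is the larger of $\kappa(A)$ and the largest absolute entry of any $A_{IB}^{-1}$.

Suppose the unit columns are present. An entry $w_k$ of a row of $A_{IB}^{-1}$ equals $wA_i$, where $A_i=e_k$. It is $0$ or $1$ if $i\in B$, and is at most $\kappa(A)$ in absolute value otherwise. Thus $\nu(A)=\kappa(A)$, and $N(\pi)\le D\kappa(A)$ for every pivot. If $\kappa(A)>1$, a pivot with $g(\pi)=\kappa(A)$ gives the last assertion. If $\kappa(A)=1$, that assertion is trivial. □

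Without the unit columns, $\rho$ and $\nu$ can be far apart.

*Example 2.3.* For $K\ge2$ let

$$A=\begin{bmatrix}1&1&1\\ 1&1+K^{-2}&1+K^{-1}\end{bmatrix}.$$

Its second row has entries $1+K^{-2}s_k$, where $s=(0,1,K)$. Pivots with $|I|=1$ have $g^2/N\le g\le3/2$. For $B=\{j,k\}$,

$$g=\frac{|s_i-s_k|}{|s_j-s_k|},\qquad N\ge\frac{2K^2}{|s_j-s_k|},$$

so $g^2/N\le1/2$. Therefore $\nu(A)\ge\kappa(A)=K$, while $\rho(A)\le3/2$.

Suppose now that a solution of (1.1) recommends accepting, or rejecting, one unit of type $j$ by a margin $h$. We bound the cost of following this recommendation when the demand vector is wrong. For $\gamma\ge1$ let

$$\varepsilon(\gamma):=\max\{1/N(\pi)\mid g(\pi)\ge\gamma\},$$

and define

$$\varphi(\gamma):=\begin{cases}1/\gamma,&0<\gamma<1,\\ 3m\,\varepsilon(\gamma),&1\le\gamma\le\infty.\end{cases} \tag{2.3}$$

**THEOREM 2.4 (Cost of a decision under right-hand side perturbation).** *Let $u^1,u^2\ge0$, $\delta:=\|u^1-u^2\|_1$ and $h>0$. Let $x^1$ solve* (1.1) *for $(b,u^1)$.*

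(a) *If $x^1_j\ge1+h$, then*
$$V(b,u^2+e_j)-r_j-V(b-A_j,u^2)\le\varphi(h/\delta).$$

(b) *If $x^1_j\le u^1_j-2h$, then*
$$V(b,u^2+e_j)-V(b,u^2)\le\varphi(h/\delta).$$

*In particular, the left side is at most $3m\rho(A)(\delta/h)^2$ when $\delta\le h$, and it vanishes when $\kappa(A)\delta<h$.*

*Proof.* Denote the left side by $L$. Consider a second program with constraints $Ax\le b$ and bounds

$$e_j\le x\le u^2+e_j\ \text{ in case (a)},\qquad 0\le x\le u^2\ \text{ in case (b)}.$$

It is feasible in case (a) because $A_j\le Ax^1\le b$. In both cases its value is $V(b,u^2+e_j)-L$, so $L\ge0$. Let $x^2$ solve it.

Let $y^1,y^2\ge0$ be optimal multipliers of $Ax\le b$ in the two programs, and put $c^s:=r-y^sA$. Then $c^s\le e$. By complementary slackness, $x^s_k$ is at its upper bound if $c^s_k>0$ and at its lower bound if $c^s_k<0$.

Weak duality gives $V(b,u^2+e_j)\le y^2b+(u^2+e_j)c^2_+$. Subtracting the dual value of the second program yields

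$$L\le(-c^2_j)_+\ \text{ in case (a)},\qquad L\le(c^2_j)_+\le1\ \text{ in case (b)}.$$

We may assume $L>0$. In case (b) we may also assume $\delta\le h$, since otherwise $\varphi(h/\delta)>1$.

In case (a) we then have $c^2_j<0\le c^1_j$ and $x^2_j=1\le x^1_j-h$. In case (b) we have $c^2_j>0\ge c^1_j$ and $x^2_j=u^2_j\ge x^1_j+h$. Put $d:=y^2-y^1$, so that $dA=c^1-c^2$. In both cases,

$$L\le|dA_j|,\qquad (dA_j)(x^2_j-x^1_j)\le-h|dA_j|. \tag{2.4}$$

Let $J:=\{k\mid\max\{c^1_k,c^2_k\}\ge0\}$. This set contains $j$, and $x^1$, $x^2$ vanish outside it. We claim that every $w$ with $(w,wA_J)\sqsubseteq(d,dA_J)$ satisfies

$$h|wA_j|\le\delta\,\max\{|wA_i| \mid i\in J\setminus\{j\},\ |wA_i|\le1\}. \tag{2.5}$$

If $w_l>0$, then $y^2_l>0$ and row $l$ is tight at $x^2$. If $w_l<0$, then row $l$ is tight at $x^1$. Therefore

$$0\le w(Ax^2-Ax^1)=\sum_{k\in J}(wA_k)(x^2_k-x^1_k). \tag{2.6}$$

By (2.4), the term with $k=j$ is at most $-h|wA_j|$.

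Consider $k\in J\setminus\{j\}$ with $wA_k>0$, so that $c^2_k\le c^1_k-wA_k$. If $c^2_k<0$, then $x^2_k=0$ and the term is nonpositive. Otherwise $0<wA_k\le c^1_k\le1$. Then $x^1_k=u^1_k$, and the term is at most $|wA_k|\,|u^2_k-u^1_k|$. For $wA_k<0$ the same argument applies with the two programs interchanged. Summing these estimates in (2.6) proves (2.5).

Taking $w=d$ gives $L\le\delta/h$. This settles the cases $\delta>h$ and $\delta=0$.

Now let $0<\delta\le h$, and decompose $d$ by Lemma 2.1. Take a summand $w$ with $\alpha:=|wA_j|>0$. By (2.5), some $i\in J\setminus\{j\}$ satisfies

$$\alpha\le\alpha h/\delta\le|wA_i|\le1.$$

With $I$ and $B$ from the lemma, $i\notin B$. Thus $\pi=(I,B,i,j)$ is a pivot whose inverse row is $\pm w/\alpha$, and $g(\pi)\ge h/\delta$.

It remains to bound $N(\pi)$. We have $w_+\le y^2$ and $(-w)_+\le y^1$. For $k\in J$, at least one of $y^1A_k$ and $y^2A_k$ is at most $r_k\le1$. Hence

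$$|w|A_k=2\min\{w_+A_k,\ (-w)_+A_k\}+|wA_k|\le2+|wA_k|.$$

For $k\in B\cup\{i\}$ this is at most $3$. So $N(\pi)\le3/\alpha$, which gives $\alpha\le3\varepsilon(h/\delta)$. There are at most $m$ summands, and (2.4) yields $L\le3m\varepsilon(h/\delta)$.

The last sentence of the theorem follows because $\varepsilon(\gamma)\le\rho(A)/\gamma^2$, and $\varepsilon(\gamma)=0$ for $\gamma>\kappa(A)$. □

## 3. Online linear programs

We index periods by the number $t$ of requests still to be decided, including the current one. Let $b^t$ be the capacity available in period $t$. The following policy is a slight modification of the fluid Bayes selector of Vera and Banerjee [15].

*Re-solving policy.* In period $t$, compute any solution $x$ of (1.1) for $(b^t,tp)$. Accept a request of type $j$ if and only if $tp_j\ge4$ and $x_j\ge tp_j/2$.

An accepted request fits, because $x_j\ge1$. The policy does not need to know $\rho(A)$. Put

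$$\lambda(A):=\min\Big\{2+2\log\frac{\kappa(A)}{\rho(A)},\ \ n^22^{m+n}\Big\}. \tag{3.1}$$

Then $\lambda(A)\ge2$ and $\lambda(A)\rho(A)\le2\kappa(A)$.

**THEOREM 3.1 (Upper bound on the regret).** *For all $T$, $b\ge0$ and $r\in[0,1]^n$, the re-solving policy has regret at most*

$$513\,mn\,\lambda(A)\rho(A)\sum_{j=1}^n\frac1{p_j}. \tag{3.2}$$

*Proof.* Let $Z^t$ count the last $t$ requests, and put

$$L_t:=V(b^t,Z^t)-(\text{reward in period }t)-V(b^{t-1},Z^{t-1}).$$

As in [15], the regret is the telescoping sum $\sum_t\mathbf EL_t$. Let $\delta_t:=\|Z^{t-1}-tp\|_1$, which is independent of the type in period $t$.

Suppose that this type is $j$. If $tp_j<4$, the request is rejected and $L_t\le1$. Such periods contribute at most $4$ to the regret for each $j$. Otherwise Theorem 2.4 applies with $u^1=tp$, $u^2=Z^{t-1}$ and $h=tp_j/4\ge1$. Part (a) covers acceptance and part (b) covers rejection. Writing $\gamma_{jt}:=tp_j/(4\delta_t)$, we find that the regret is at most

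$$\sum_j\Big(4+p_j\sum_t\mathbf E\,\varphi(\gamma_{jt})\Big). \tag{3.3}$$

The Cauchy–Schwarz inequality gives

$$\mathbf E\delta_t^2\le\sum_k\frac{\mathbf E(Z^{t-1}_k-tp_k)^2}{p_k}\le nt .$$

Changing one request changes $\delta_t$ by at most $2$. By the bounded differences inequality [12],

$$\mathbf P(\delta_t\ge\sqrt{nt}+s)\le\exp(-s^2/(2t)).$$

For $\alpha>0$ and $t>4n/\alpha^2$, it follows that $\mathbf P(\delta_t\ge\alpha t)\le\exp(-\alpha^2t/8)$. Hence

$$\sum_t\mathbf P(\delta_t\ge\alpha t)\le\frac{4n+8}{\alpha^2}\le\frac{8n}{\alpha^2}.$$

Equivalently, with $C_j:=128n/p_j^2$,

$$\sum_t\mathbf P(\gamma_{jt}\le\gamma)\le C_j\gamma^2\qquad\text{for all }\gamma>0. \tag{3.4}$$

For $\theta>0$ let $G(\theta):=\max\{g(\pi)\mid N(\pi)<1/\theta\}$, which vanishes for $\theta\ge1$. If $\gamma\ge1$ and $\varepsilon(\gamma)>\theta$, then $\gamma\le G(\theta)$. We integrate the tail probabilities of the two parts of (2.3) and use (3.4):

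$$\sum_t\mathbf E\,\varphi(\gamma_{jt})\le C_j\int_0^\infty\min\{1,\theta^{-2}\}\,d\theta+3mC_j\int_0^1G(\theta)^2\,d\theta. \tag{3.5}$$

The first integral equals $2$.

For the second, abbreviate $\rho=\rho(A)$, $\kappa=\kappa(A)$ and $\lambda=\lambda(A)$. Every pivot satisfies $g\le\kappa$, $g^2\le\rho N$ and $g\le N$. Therefore

$$G(\theta)^2\le\min\{\kappa^2,\ \rho/\theta,\ \theta^{-2}\}.$$

Splitting the integral at $\rho/\kappa^2$ and $1/\rho$ bounds it by $2\rho+2\rho\log(\kappa/\rho)$.

Also, $G(\theta)^2$ is at most the sum of $g(\pi)^2$ over the pivots with $\theta<1/N(\pi)$. So the integral is at most $\sum_\pi g(\pi)^2/N(\pi)$, and there are at most $n^22^{m+n}$ pivots. The two estimates together bound the integral by $\lambda\rho$.

Thus (3.3) is at most

$$\sum_j\Big(4+\frac{128n}{p_j}(2+3m\lambda\rho)\Big).$$

Since $n\ge2$ and $m\lambda\rho\ge2$, this is at most (3.2). □

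The next theorem turns every pivot into a hard instance. The best final value of $x_j$ moves by $g$ for each additional request of type $i$. With $t$ periods left, it is therefore uncertain to order $g\sqrt t$, while a policy can still change $x_j$ only by order $t$. This forces an error of order $g^2$. We choose rewards that charge order $1/N$ for each unit of error in either direction.

**THEOREM 3.2 (Lower bound for every policy).** *Let $\pi=(I,B,i,j)$ be a pivot. Put $g=g(\pi)$, $N=N(\pi)$ and $\Gamma:=\max\{1,\|A_{IB}^{-1}A_{Ii}\|_\infty\}$. There exist $r\in[0,1]^n$ and $\beta\ge0$ such that*

$$R_T(A,T\beta,r,p)\ \ge\ \frac{p_i(1-p_i)}{64\,p_j}\cdot\frac{g^2}{N}-1 \tag{3.6}$$

*for every horizon $T$ satisfying*

$$8\Gamma^2\log(4nT)\le p_*^2T. \tag{3.7}$$

*Proof.* Let $w$ be the inverse row in (2.1), and put $y:=|w|/(2N)$. Then $yA_k\le1/2$ for $k\in B\cup\{i\}$. Define

$$r_k:=yA_k\quad(k\in B),\qquad r_i:=yA_i+\tfrac12,$$

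$$\bar x_k:=Tp_k/2\quad(k\in B),\qquad \bar x_i:=Tp_i,$$

and set all other components of $r$ and $\bar x$ to zero. Let $b_l:=(A\bar x)_l$ for $l\in I$, and $b_l:=T\max_kA_{lk}$ for $l\notin I$. Then $b=T\beta$ with $\beta$ independent of $T$. The rows outside $I$ cannot be violated by any $0\le x\le Z$.

Write $q:=p_i(1-p_i)$. If $gq<4p_j$, the right side of (3.6) is negative, because $g\le N$. Regret is nonnegative, so we may assume $gq\ge4p_j$.

We first evaluate the hindsight optimum. Put $U:=yb+Z_i/2$, so that $0\le U\le T$. Consider the vector given by

$$x_i=Z_i,\qquad x_B=\bar x_B-A_{IB}^{-1}A_{Ii}(Z_i-Tp_i),$$

and zero elsewhere. It makes the rows in $I$ tight and has reward $U$. It is feasible whenever

$$|Z_i-Tp_i|\le Tp_*/(4\Gamma)\quad\text{and}\quad Z_k\ge3Tp_k/4\ \text{ for all }k\in B.$$

By Hoeffding's inequality and (3.7), these conditions fail with probability at most

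$$(n+1)\exp\big(-Tp_*^2/(8\Gamma^2)\big)\le1/(2T).$$

Therefore

$$\mathbf E\,V(b,Z)\ge\mathbf EU-\tfrac12. \tag{3.8}$$

Next take any policy. Let $x$ count its accepted requests with types in $B\cup\{i\}$, and let $x$ be zero elsewhere. The policy earns $rx$, and $s:=b-Ax\ge0$ because $A\ge0$. Moreover,

$$U-rx=ys+\tfrac12(Z_i-x_i).$$

Put $\xi:=\bar x_j-(wA_i)(Z_i-Tp_i)$. Since $ws=\bar x_j-x_j+(wA_i)(Tp_i-x_i)$, we have

$$x_j-\xi=-ws+(wA_i)(Z_i-x_i).$$

Using $g\le N$ and $x_i\le Z_i$, we obtain on every sample path

$$|x_j-\xi|\le|w|s+N(Z_i-x_i)=2N(U-rx). \tag{3.9}$$

It remains to show that no policy can track $\xi$. Let

$$t:=\Big\lceil\frac{g^2q}{32p_j^2}\Big\rceil .$$

Then $t\le T$, by (3.7) and $g\le\Gamma$. Also $v:=2qt\ge1$, because $gq\ge4p_j$.

Let $Z^t$ count the last $t$ requests, and let $X$ be the number of requests of type $j$ accepted before them. Then $0\le x_j-X\le Z^t_j$. Furthermore, $|X-\xi|=g|Z^t_i-c|$, where $c$ is determined by the earlier history and is independent of $Z^t$.

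Let $W$ be the difference of two independent copies of $Z^t_i$. It is a sum of $t$ independent symmetric variables with values in $\{-1,0,1\}$, and

$$\mathbf EW^2=v,\qquad \mathbf EW^4\le v+3v^2\le4v^2.$$

Hölder's inequality gives $\mathbf E|W|\ge(\mathbf EW^2)^{3/2}/(\mathbf EW^4)^{1/2}\ge\sqrt v/2$. By the triangle inequality, $\mathbf E|Z^t_i-c|\ge\mathbf E|W|/2$. Consequently

$$\mathbf E|x_j-\xi|\ \ge\ \frac g4\sqrt{2qt}-tp_j\ \ge\ \frac{g^2q}{32p_j}-1.$$

Combining this with (3.8), (3.9) and $N\ge1$ proves (3.6). □

The proof also covers policies that may accept fractions of requests. If the benchmark is the integer hindsight optimum, the bound decreases by at most $m$. Indeed, an optimal vertex of (1.1) for $u=Z$ has at most $m$ fractional components, and these can be rounded down.

**THEOREM 3.3 (Characterization of the optimal regret).** *For every nonnegative $m\times n$ matrix $A$ with $n\ge2$ and every positive probability vector $p$,*

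$$\frac{p_*}{64}\,\rho(A)-1\ \le\ R(A,p)\ \le\ 513\,mn\,\lambda(A)\rho(A)\sum_j\frac1{p_j}. \tag{3.10}$$

*For uniform $p$, the lower bound improves to $\rho(A)/128-1$.*

*Proof.* The upper bound is Theorem 3.1. The lower bounds are trivial if $\rho(A)=1$. Otherwise apply Theorem 3.2, with $T$ large, to a pivot attaining $\rho(A)$. Since $1-p_i\ge p_j$, the factor $p_i(1-p_i)/p_j$ is at least $p_*$. For uniform $p$ it is at least $1/2$. □

This proves (1.2), because $\lambda(A)\le n^22^{m+n}$. If the entries of $A$ are integers bounded by $a\ge1$, Cramer's rule and Hadamard's inequality give $\kappa(A)\le(a\sqrt m)^m$. Then $\lambda(A)\le2+2m\log(a\sqrt m)$, which gives the polynomial ratio stated in § 1.

For fixed $p$, the regret in Example 2.3 stays bounded as $K\to\infty$, although the Lipschitz constant diverges. For a single resource with positive request sizes, $\rho(A)$ is the ratio of the largest size to the smallest. So for fixed $p$, this ratio is the order of $1+R(A,p)$ in the online knapsack problem.

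In network revenue management it is common for each resource also to be sold on its own. In that case the constant of [11] governs the regret.

**COROLLARY 3.4 (Regret in terms of the Lipschitz constant).** *If $A$ contains all unit columns and has column sums at most $D$, then*

$$\frac{p_*}{64D}\,\nu(A)-1\ \le\ R(A,p)\ \le\ 1026\,mn\,\nu(A)\sum_j\frac1{p_j}.$$

*The upper bound holds for every nonnegative $A$.*

*Proof.* Combine Theorem 3.3 with Proposition 2.2 and $\lambda(A)\rho(A)\le2\kappa(A)$. □

**COROLLARY 3.5 (Zero-one matrices).** *Let $p$ be uniform.*

(a) *The maximum of $R(A,p)$ over $m\times2m$ zero-one matrices is $m^{(1/2+o(1))m}$ as $m\to\infty$.*

(b) *If $A$ is a zero-one matrix with at most two ones per column, then $R(A,p)\le2052\,mn^3$.*

*Proof.* (a) The upper bound follows from $\kappa(A)\le m^{m/2}$. Alon and Vũ [1] construct nonsingular $m\times m$ zero-one matrices whose inverses have an entry of absolute value $m^{(1/2+o(1))m}$. Append the unit columns to such a matrix. By the proof of Proposition 2.2, $\nu$ is at least this large. Now apply Corollary 3.4 with $D=m$.

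(b) For a pivot, the equations $wA_k=0$, $k\in B\setminus\{j\}$, determine $w$ up to scale among vectors supported in $I$. Each has the form $w_l=0$ or $w_l+w_{l'}=0$, so the sign vector of $w$ satisfies them too. Hence all nonzero entries of $w$ have the same absolute value. That value is $1$ or $1/2$, because $wA_j=1$. Thus $\kappa(A)\le2$, and (3.2) gives the assertion. □

Allowing a third resource per request changes the bound from polynomial to exponential. The next example also shows what happens at shorter horizons. It uses a standard type of triangular zero-one matrix with a large inverse; compare [7].

*Example 3.6.* Let $M$ be the $m\times m$ matrix with $M_{kl}=1$ if $k-l\in\{0,1,3\}$ and $M_{kl}=0$ otherwise. Let $A$ consist of $M$ and the $m$ unit columns, and let $p$ be uniform. We show that for every $T$ there are $b\ge0$ and $r\in[0,1]^{2m}$ with

$$R_T(A,b,r,p)\ \ge\ \frac1{384}\min\Big\{1.46^{\,m-3},\ \frac{\sqrt T}{12m\sqrt{\log(8mT)}}\Big\}-1. \tag{3.11}$$

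The inverse of $M$ is lower triangular and Toeplitz. Its first column has entries $(-1)^{k-1}a_k$, where

$$a_1=a_2=a_3=1,\qquad a_k=a_{k-1}+a_{k-3}.$$

By induction, $a_k\ge1.46^{k-3}$ and $a_k\le a_{k+1}\le2a_k$.

Take the leading $k\times k$ block of $M$ as $A_{IB}$. Let $j$ be its last column, and let $i$ be the appended column $e_1$. Then $g=\Gamma=a_k$ and $N\le3a_k$. Theorem 3.2 gives regret at least $a_k/384-1$, provided that

$$a_k\le H:=\frac{\sqrt T}{2m\sqrt{8\log(8mT)}}.$$

If $H<1$, then (3.11) is trivial. Otherwise the largest admissible $k\le m$ satisfies $a_k\ge\min\{a_m,H/2\}$, and (3.11) follows.

## 4. Random right-hand sides

The capacities in Theorem 3.2 are chosen to make one particular basis optimal. We now show that the dependence on the condition number is exponentially weaker when capacities are random. The matrix and the rewards are not perturbed. The proof uses the capacity martingale familiar from the analysis of randomized re-solving [3], [8], and averages the curvature of the optimal value over the initial capacity.

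**THEOREM 4.1 (Average regret).** *Let $A\in[0,1]^{m\times n}$, $r\in[0,1]^n$ and $0<\sigma\le1$. Let $\beta$ be uniformly distributed on an axis-parallel cube of side $\sigma$ contained in $\{\beta\mid\beta\ge\sigma e\}$. There is an absolute constant $C$ such that, for every $T$,*

$$\mathbf E_\beta\,R_T(A,T\beta,r,p)\le C\,\frac{m^2}{\sigma^2}\Big(m+n+\log\frac{\rho(A)}{\sigma p_*}\Big). \tag{4.1}$$

*Proof.* For $\beta\ge0$, duality gives

$$F(\beta):=V(\beta,p)=\min_{y\ge0}\{y\beta+p(r-yA)_+\}.$$

The function $F$ is concave and nondecreasing, with values in $[0,1]$. The minimum is attained at a vertex of the arrangement of the hyperplanes $y_l=0$ and $yA_j=r_j$. So $F$ is the minimum of at most $2^{m+n}$ affine functions. By Jensen's inequality, $\mathbf E\,V(T\beta,Z)\le TF(\beta)$.

Fix $\beta$, and put $\eta:=\sigma/(4m)$, $t_0:=\lceil1/\eta\rceil$ and $\beta^T:=\beta$. Consider the following policy.

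- If $t\le t_0$ or $\|\beta^t-\beta\|_\infty>\eta$, stop. Reject all remaining requests and keep $\beta^t$ constant from then on.
- Otherwise let $x$ solve (1.1) for $(\beta^t,p)$, and accept a request of type $j$ with probability $x_j/p_j$. With $a$ the vector of resources consumed, put
$$\beta^{t-1}:=\beta^t+\frac{Ax-a}{t-1}.$$

Before stopping, $(t-1)\beta^{t-1}\le t\beta^t-a$. By induction, the true remaining capacity is at least $t\beta^t$. In each period in which the policy has not stopped, $t\beta^t\ge t_0(3\sigma/4)e\ge e$. So all acceptances are feasible.

As $t$ decreases, $\beta^t$ is a martingale. The components of $\beta^{t-1}-\beta^t$ are at most $1/(t-1)$ in absolute value, and $\|\beta^t-\beta\|_\infty\le2\eta$ throughout. Since $\sum_{s\ge t}s^{-2}\le2/t$, the maximal form of Azuma's inequality gives

$$\mathbf P\Big(\max_{s\ge t}|\beta^s_l-\beta_l|>z\Big)\le2\exp(-z^2t/4). \tag{4.2}$$

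The number $\tau$ of requests left at stopping therefore satisfies

$$\mathbf E\tau\le t_0+\sum_{t\ge1}\min\{1,2m\exp(-\eta^2t/4)\}\le t_0+\frac{4(1+\log 2m)}{\eta^2}. \tag{4.3}$$

Before stopping, the conditional expected reward in period $t$ is $F(\beta^t)$. Hence

$$R_T(A,T\beta,r,p)\le\mathbf E\tau+\sum_{t=1}^TD_t(\beta),\qquad D_t(\beta):=F(\beta)-\mathbf EF(\beta^t)\ge0. \tag{4.4}$$

For $0\le h\le\sigma/2$, define

$$S_l(\beta,h):=2F(\beta)-F(\beta+he_l)-F(\beta-he_l).$$

This quantity lies in $[0,1]$ and is nondecreasing in $h$. Let $y$ be a supergradient of $F$ at $\beta$. The function $f(z):=F(\beta)+yz-F(\beta+z)$ is convex and nonnegative. Thus, for $\|z\|_\infty\le2\eta$,

$$f(z)\le\frac1m\sum_lf(mz_le_l)\le\frac1m\sum_lS_l(\beta,m|z_l|).$$

By the martingale property, $D_t(\beta)=\mathbf Ef(\beta^t-\beta)$.

Let $Y_t\ge0$ be independent of $\beta$, with $\mathbf P(Y_t>z)=\min\{1,2\exp(-z^2t/4)\}$. Put $H_t:=\min\{\sigma/2,mY_t\}$. Then $\mathbf EH_t^2\le8m^2/t$, and (4.2) implies

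$$D_t(\beta)\le\frac1m\sum_l\mathbf E\,S_l(\beta,H_t). \tag{4.5}$$

We now average over $\beta$. Fix all coordinates except the $l$th, and let the measure $\mu$ be the negative of the second derivative of $F$ in that coordinate. Then

$$S_l(\beta,h)=\int(h-|z-\beta_l|)_+\,d\mu(z).$$

Only $z>\sigma/2$ contributes. The mass of $\mu$ there is at most the right derivative of $F$ at $\sigma/2$, which is at most $2/\sigma$. The integrand has integral $h^2$ with respect to $\beta_l$, and $\beta_l$ has density $1/\sigma$. Therefore $\mathbf E_\beta S_l(\beta,h)\le2h^2/\sigma^2$. By (4.5),

$$\mathbf E_\beta D_t(\beta)\le\frac{16m^2}{\sigma^2t}. \tag{4.6}$$

It remains to cut off this harmonic sum at a point independent of $T$. Let $\bar R\ge1$ be the bound (3.2), and put

$$\gamma:=\frac{\sigma}{m2^{m+n+1}\bar R}.$$

Call $\beta$ *regular* if $F$ is affine on each segment $\beta+[-\gamma,\gamma]e_l$. On any line, $F$ has fewer than $2^{m+n}$ breakpoints. So $\beta$ fails to be regular with probability at most $1/\bar R$. By Theorem 3.1, these values of $\beta$ contribute at most $1$ to the left side of (4.1).

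For regular $\beta$, (4.5) gives

$$D_t(\beta)\le\mathbf P(mY_t>\gamma)\le2\exp\Big(-\frac{\gamma^2t}{4m^2}\Big)\le\frac{32m^4}{\gamma^4t^2}.$$

The terms with $t>t_1:=\lceil32(m/\gamma)^4\rceil$ thus sum to at most $1$. Applying (4.6) to the other terms, and using (4.3) and (4.4), we obtain

$$\mathbf E_\beta R_T(A,T\beta,r,p)\le2+t_0+\frac{4(1+\log2m)}{\eta^2}+\frac{16m^2}{\sigma^2}(1+\log t_1).$$

Finally, $\bar R\le513\,mn^42^{m+n}\rho(A)/p_*$. Hence $\log t_1$ is at most an absolute constant times the expression in parentheses in (4.1). □

For a zero-one matrix, $\log\rho(A)\le\frac12m\log m$. With uniform arrivals, the average regret in Theorem 4.1 is therefore polynomial in $m$, $n$ and $1/\sigma$, uniformly in the horizon. This includes the matrices of Corollary 3.5(a) and Example 3.6, whose worst-case regret is at least exponential in $m$.
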